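# Domain Adaptation for Halfspaces: What Does Low Quality Cost a Proper Learner?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Shalev-Shwartz and Urner showed that, under covariate shift and a bounded weight ratio, Nearest Neighbor keeps its error guarantee when a target sample is replaced by a larger source sample. They asked which other algorithms do. We study the price of this replacement for noise-free halfspaces in unrestricted dimension. The labeling halfspace has margin $1/\lambda$ on the target, the source need not have a margin, and the weight ratio is $C\le 1/2$.

For expected error $\epsilon$, an improper learner needs only $\tilde O(\lambda^2/(C\epsilon))$ source examples. Our main result is that every source-only learner that outputs a halfspace needs $\tilde\Omega(\lambda^2/(C\epsilon)^2)$, although one halfspace is perfect on both distributions. This holds when $\lambda\ge 30$ and $\epsilon\ln(1/(C\epsilon))$ is below an absolute constant. A single pass of the Perceptron matches the bound up to a logarithmic factor, and up to a constant factor if $\lambda^2\ge\ln(1/(C\epsilon))$. The lower bound persists until the learner has, up to logarithmic factors, as many target examples as supervised learning of the target requires. From that point on, unlabeled target examples remove the gap.

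## Introduction

A Domain Adaptation (DA) learner is trained on a *source* distribution and tested on a different *target* distribution. It is called *conservative* if it uses no target data. (Ben-David, Shalev-Shwartz, and Urner 2012) ask when such a learner can recover the guarantee of a target sample by taking more source examples. They prove that Nearest Neighbor can, under three assumptions:

- The two distributions share their labeling function.
- The source gives each box at least $C$ times its target weight.
- The labeling function is probabilistically Lipschitz *with respect to the target*.

The last assumption allows most of the source to lie arbitrarily close to the decision boundary.

Their sample size is exponential in the dimension, and they leave open whether other algorithms have the same property. They also show that a conservative learner may fail outright if it must be *proper*, that is, output a halfspace. In their example, however, no halfspace fits the source.

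We examine the case most favorable to a proper learner, in which the labeling function is itself a halfspace. Lipschitzness with respect to the target then becomes a margin condition on the target. For margin $1/\lambda$, a target sample of size $\lambda^2/\epsilon$ gives expected error $\epsilon$ in every dimension. A source sample $1/C$ times as large contains that many target examples on average, and all its other examples are correctly labeled. One might therefore expect a factor of $1/C$ to be enough.

We show that this is right, up to a logarithm, for improper learners, and that it is wrong by a polynomial factor for all proper conservative learners. The table summarizes the results. Here $\Lambda$ is of order $\ln(1/(C\epsilon))$, the constant $c>0$ is absolute, and we assume $C\le1/2$, $\lambda\ge30$ and $\epsilon\Lambda\le2^{-11}$.

| Output | Target examples | Source examples |
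|---|---|---|
| any classifier | none | $\tilde\Theta(\lambda^2/(C\epsilon))$ |
| sign of a cubic, in polynomial time | none | $\tilde O((\lambda^3/(C\epsilon))^{6/5})$ |
| halfspace | fewer than $c\lambda^2/(\epsilon\Lambda^2)$, even labeled | $\lambda^2/(C\epsilon)^2$, up to a factor $O(1+\Lambda/\lambda^2)$ |
| halfspace | $O(\lambda^2\ln(1/\epsilon)/\epsilon)$, unlabeled | $\tilde\Theta(\lambda^2/(C\epsilon))$ |

The main contribution is the lower bound in the third row (Theorem 8). For fixed $\lambda$ and $C$, it says that a proper learner needs about $m^2$ source examples to replace $m$ target examples. An improper learner needs $O(m\log m)$.

**Related work** (Ben-David and Urner 2012) prove lower bounds under a bounded weight ratio that grow with the domain size, and show that unlabeled target data can save labels. Their hard labelings are unrestricted outside the target, and their lower bounds apply to proper and improper learners alike.

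(Kpotufe and Martinet 2018) obtain minimax rates for nonparametric classification under covariate shift, and (Hanneke and Kpotufe 2019) obtain minimax transfer rates for VC classes. For halfspaces, both kinds of rates depend on the dimension. In kernel regression, (Ma, Pathak, and Wainwright 2023) show that a bounded ratio essentially replaces $m$ by $Cm$, and that ridge regression attains the resulting rate. Our lower bound rules out such a statement for proper large-margin classification.

Our source can be viewed as an i.i.d. version of the oblivious monotone adversary of (Larsen, Pabbaraju, and Shetty 2026), who give guarantees in terms of the VC dimension. (Blum et al. 2021) study correctly labeled points that are inserted to attack a given test point, and show that the SVM is vulnerable to them. Our source is fixed before any training or test point is drawn.

Without distribution shift, properness costs at most a logarithmic factor for realizable VC classes, and only a constant factor for halfspaces (Bousquet et al. 2020). We know of no earlier polynomial gap between proper and improper learning of noise-free halfspaces under a bounded weight ratio. Our upper bounds combine known online learning techniques, which we credit where they are used.

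**Notation and basic definitions** The domain $\mathcal X$ is the unit ball of $\mathbb R^d$, labels are $\pm1$, and $\operatorname{sign}(0)=-1$. The source and target distributions are $P_S$ and $P_T$, with marginals $D_S$ and $D_T$. We write $\mathrm{Err}_{P_T}(h)=\Pr_{(x,y)\sim P_T}[h(x)\ne y]$ and $[k]=\{1,\dots,k\}$.

A learner receives $m$ labeled source examples and $n$ target examples, all independent. The target examples are unlabeled unless we say otherwise. A learner may be randomized and may know $\lambda$, $C$ and $\epsilon$. It is *conservative* if $n=0$. It is *proper* if it always outputs a halfspace, which need not pass through the origin.

**Definition 1.** A learner *$\epsilon$-learns* a class $\mathcal W$ of pairs $(P_S,P_T)$ if its output $h$ satisfies $\mathbb E[\mathrm{Err}_{P_T}(h)]\le\epsilon$ for every pair in $\mathcal W$.

## Properties of the source and the target

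### Covariate shift and weight ratio

Both distributions are labeled by $l(x)=\operatorname{sign}\langle u,x\rangle$ for one unknown unit vector $u$. They have *weight ratio* $C\in(0,1]$ if $D_S(A)\ge C\,D_T(A)$ for all Borel sets $A$. Requiring this for all axis-aligned boxes is equivalent, because open sets are countable disjoint unions of half-open boxes and the measures are outer regular.

### Probabilistic Lipschitzness and margins

For $\lambda\ge1$, let
$$G_\lambda=\{x:|\langle u,x\rangle|\ge1/\lambda\},\qquad \phi(\lambda)=D_T(\mathcal X\setminus G_\lambda).$$
A point lies outside $G_\lambda$ exactly when an oppositely labeled point lies at distance less than $1/\lambda$ from it. Thus $\phi$ is the smallest function for which the labeling, read as $\{0,1\}$-valued, is $\phi$-Lipschitz with respect to $D_T$ in the sense of (Ben-David, Shalev-Shwartz, and Urner 2012).

**Definition 2.** $\mathcal W_d(\lambda,C)$ is the class of pairs over the unit ball of $\mathbb R^d$ that have a common labeling $\operatorname{sign}\langle u,\cdot\rangle$, weight ratio $C$, and $\phi(\lambda)=0$.

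### Basic DA error bounds

Put $M=m+1$. On the source sample, an online algorithm produces hypotheses $h_1,\dots,h_M$, where $h_t$ depends on the first $t-1$ examples. Its *batch version* outputs one of them uniformly at random (Helmbold and Warmuth 1995). Let $\mathrm{mis}_\lambda$ be the number of mistakes that the algorithm makes on points of $G_\lambda$ during a run on $M$ source examples.

**Observation 3.** *The batch version has expected target error at most $\phi(\lambda)+\mathbb E[\mathrm{mis}_\lambda]/(CM)$.*

*Proof.* We have $\mathrm{Err}_{P_T}(h_t)\le\phi(\lambda)+D_S(G_\lambda\cap\{h_t\ne l\})/C$. The expectation of the last numerator is the probability that round $t$ contributes to $\mathrm{mis}_\lambda$. Average over $t$. □

The Perceptron starts with $w=0$, predicts $\operatorname{sign}\langle w,x\rangle$, and adds $yx$ to $w$ after a mistake on $(x,y)$. The classical argument of (Novikoff 1962) already shows that it can trade quality for quantity.

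**Proposition 4.** *For every $\lambda$, the batch Perceptron has expected target error at most $\phi(\lambda)+\lambda/(C\sqrt M)$. On $\mathcal W_d(\lambda,C)$, its expected target error is at most*
$$\frac{\lambda^2}{CM}+\frac\lambda C\sqrt{\frac{1-C}{M}}.$$

*Proof.* Let $J$ count the examples outside $G_\lambda$. Each update increases $\langle u,w\rangle$ by $|\langle u,x\rangle|$ and increases $\|w\|^2$ by at most $1$. So the final vector satisfies
$$\mathrm{mis}_\lambda/\lambda\le\langle u,w\rangle\le\sqrt{\mathrm{mis}_\lambda+J}.$$
This gives both $\mathrm{mis}_\lambda\le\lambda\sqrt M$ and $\mathrm{mis}_\lambda\le\lambda^2+\lambda\sqrt J$. If $\phi(\lambda)=0$, then $D_S(G_\lambda)\ge C$, so $\mathbb E\sqrt J\le\sqrt{(1-C)M}$. Apply Observation 3. □

Not every margin algorithm behaves this way. Consider the hard-margin SVM, which minimizes $\|w\|$ subject to $y\langle w,x\rangle\ge1$ on the sample.

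**Example 5.** Fix $m$ and orthonormal vectors $e_1,e_2,e_3,f_1,\dots,f_{m^2}$. Let $u=(2e_1+e_2)/\sqrt5$, and let $D_T$ be uniform on the points $\pm(e_1-e_2+f_i)/2$. Let $D_S$ be the equal mixture of $D_T$ and the uniform distribution on the four points $\pm(e_2/M\pm e_3)/2$. This pair has margin parameter $\lambda=5$ and weight ratio $1/2$.

With probability at least $1-2(3/4)^m$, the sample imposes the constraint $w_2\ge M(2+|w_3|)$. If it also contains $s\le m$ distinct indices $i$, the optimum has $w_2=2M$ and $w_1=(2+2M)s/(s+1)<w_2$. It puts no weight on the unseen $f_i$. Its target error is therefore at least $1-1/m$.

The next bound is the standard argument of (Ehrenfeucht et al. 1989). It applies to all learners.

**Lemma 6.** *Let $\lambda\ge2$, $\epsilon\le1/4$ and $d\ge\lambda^2$. If a learner with labeled target examples $\epsilon$-learns $\mathcal W_d(\lambda,C)$, then $Cm+n\ge\lambda^2/(16\epsilon)$. With unlabeled target examples, $Cm\ge\lambda^2/(16\epsilon)$.*

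*Proof.* Let $s=\lfloor\lambda^2\rfloor-1\ge\lambda^2/2$. Give each of $e_1,\dots,e_s$ target mass $4\epsilon/s$ and source mass $4C\epsilon/s$, and put the remaining masses on $e_0$. Take $u$ proportional to $e_0+\sum_i\sigma_ie_i$, with independent uniform signs $\sigma_i$.

The label of $e_i$ is unseen with probability at least $1-4\epsilon(Cm+n)/s$. Hence the expected error is at least $2\epsilon(1-4\epsilon(Cm+n)/s)$, which gives the first claim. Unlabeled examples reveal no signs, so for them $n$ can be dropped. □

## General DA-learning

We first show that Lemma 6 is nearly tight for improper learners. The source sample thus contains enough information, and the lower bound of the next section is due to the form of the output.

**Theorem 7.** *Assume a common labeling $\operatorname{sign}\langle u,\cdot\rangle$ and weight ratio $C$.*

*(a) For every $\lambda\ge1$, with $K=\lceil4\lambda^2\rceil$, some conservative learner has expected target error at most*
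$$\phi(\lambda)+\frac{K\log_2\big(4e(1+M/K)\big)}{CM}.$$
*In particular, it $\epsilon$-learns $\mathcal W_d(\lambda,C)$ with $m=O\big(\frac{\lambda^2}{C\epsilon}\ln\frac2{C\epsilon}\big)$.*

*(b) For every fixed odd $\Delta\ge3$, some polynomial-time conservative learner outputs the sign of a polynomial of degree at most $\Delta$ and has, for every $\lambda$, expected target error at most*
$$\phi(\lambda)+\frac{6\lambda^\Delta\ln(3M)}{C\,M^{1-1/(2\Delta)}}.$$

Running time in (b) is measured with exact linear algebra over the reals.

Part (a) uses experts that may abstain (Freund et al. 1997), as (Tosh and Hsu 2022) do to obtain guarantees on subpopulations. The experts are indexed by update times, as in (Ben-David, Pál, and Shalev-Shwartz 2009). Part (b) adds the Perceptron potential to that of matrix exponential weights (Tsuda, Rätsch, and Warmuth 2005), with a second-order correction as in (Steinhardt and Liang 2014).

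*Proof of (a).* An expert is a sequence $s\in\{-1,0,1\}^M$ with at most $K$ nonzero entries. There are at most $(2e(1+M/K))^K$ experts. In round $t$, the expert forms $v_t=\frac12\sum_{i<t}s_ix_i$. It votes $\operatorname{sign}\langle v_t,x_t\rangle$ if $s_t=0$ and $|\langle v_t,x_t\rangle|>1/2$, and abstains otherwise.

All experts start with weight $1$, and the algorithm follows the weighted majority of those that vote, breaking ties arbitrarily. After a mistake, it doubles the weights of the correct voters and sets those of the incorrect voters to zero. The total weight never increases.

For a given input sequence, consider the expert defined by
$$s_t=\begin{cases}\operatorname{sign}\langle\lambda u-v_t,x_t\rangle&\text{if }|\langle\lambda u-v_t,x_t\rangle|\ge1/2,\\0&\text{otherwise.}\end{cases}$$
Each nonzero entry reduces $\|\lambda u-v_t\|^2$ by at least $1/4$, so there are at most $K$ of them. When $s_t=0$, the numbers $\langle v_t,x_t\rangle$ and $\lambda\langle u,x_t\rangle$ differ by less than $1/2$. Hence this expert never votes incorrectly, and it votes whenever $s_t=0$ and $x_t\in G_\lambda$.

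Its final weight is therefore at least $2^{\mathrm{mis}_\lambda-K}$. This weight is at most the number of experts, and Observation 3 gives the claim.

*Proof of (b).* Write $\Delta=2p+1$, and set $\eta=\frac12M^{-1/(2\Delta)}$ and
$$H(x)=\begin{pmatrix}0&x^{\otimes p}(x^{\otimes(p+1)})^\top\\x^{\otimes(p+1)}(x^{\otimes p})^\top&0\end{pmatrix}.$$
This symmetric matrix has rank at most $2$ and operator norm at most $1$. Start with $w=0$ and the matrix $B=0$. Predict the sign of the polynomial
$$g(x)=\eta\operatorname{tr}(e^BH(x))+2\langle w,x\rangle.$$
After a mistake on $(x,y)$, add $yx$ to $w$ and add $\eta yH(x)-\eta^2H(x)^2$ to $B$.

Consider $\Phi=\operatorname{tr}(e^B-I)+\|w\|^2$. We use the inequality $e^{t-t^2}\le1+t$ for $|t|\le1/2$, and the Golden–Thompson inequality $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ for symmetric matrices. Together they show that an update increases $\Phi$ by at most $yg(x)+1\le1$. Thus $\Phi\le M$ at the end of the run. Since $B$ has at most $2M$ nonzero eigenvalues, it follows that $\|w\|^2\le3M$ and that every eigenvalue of $B$ is at most $\ln(3M)$.

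Let $\gamma_t=|\langle u,x_t\rangle|$, and let $\xi$ be the unit vector $(u^{\otimes p},u^{\otimes(p+1)})/\sqrt2$. Then $y_t\xi^\top H(x_t)\xi=\gamma_t^\Delta$ and $\|H(x_t)\xi\|^2\le\gamma_t^{\Delta-1}$. With sums over the rounds with a mistake, the bounds on $w$ and $B$ give
$$\sum\gamma_t\le\sqrt{3M},\qquad \sum\gamma_t^\Delta\le\frac{\ln(3M)}\eta+\eta\sum\gamma_t^{\Delta-1}.$$
Distinguishing $\gamma\ge2\eta$ from $\gamma<2\eta$ shows that $2\eta\gamma^{\Delta-1}\le\gamma^\Delta+(2\eta)^{\Delta-1}\gamma$. Therefore
$$\frac{\mathrm{mis}_\lambda}{\lambda^\Delta}\le\sum\gamma_t^\Delta\le\frac{2\ln(3M)}\eta+(2\eta)^{\Delta-1}\sqrt{3M}\le6M^{1/(2\Delta)}\ln(3M).$$
Apply Observation 3. □

## Proper DA learning

Throughout this section, let
$$\kappa=\frac{1-C}{C\epsilon},\qquad\Lambda=\ln(e+\kappa).$$
By Proposition 4, the Perceptron $\epsilon$-learns $\mathcal W_d(\lambda,C)$ whenever $m\ge4(1+\kappa)\lambda^2/(C\epsilon)$. We show that proper learners cannot avoid the factor $1+\kappa$, apart from a logarithm.

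**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $\lambda\ge30$, $C\in(0,1]$ and $\epsilon\Lambda\le2^{-11}$. Then, for some $d=O(\lambda^2(1+\kappa)^2)$, every proper learner that $\epsilon$-learns $\mathcal W_d(\lambda,C)$ satisfies*
$$m\ge\frac{c}{1+\Lambda/\lambda^2}\cdot\frac{(1+\kappa)\lambda^2}{C\epsilon}\qquad\text{or}\qquad n\ge\frac{c\lambda^2}{\epsilon\Lambda^2}.$$
*This holds even if the target examples are labeled.*

The proof builds a source that is compatible with $k$ different targets. The $j$-th target has a margin in direction $e_j$, and that direction misclassifies other source points only by $O(1/k)$. Nevertheless, no single direction serves the targets well on average.

We then repair the small violations by giving each offending point a private coordinate, a device used in (Freund and Schapire 1999). About $k^2$ repairs of size $1/k$ fit into a vector of constant norm. The source is now linearly separable, but a learner with far fewer than $k^2$ examples cannot find most of the repairs.

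The main difficulty is to show that no direction serves the targets well on average, because a learner may abandon a few targets to help all the others. We handle this with a variant of the cycle lemma. The rotation argument in its proof is classical (Dvoretzky and Motzkin 1947; Spitzer 1956).

**Lemma 9.** *Let $\theta>0$, and let $t_1,\dots,t_N$ be real numbers with mean $\bar t$, a fraction $\pi$ of which are at least $\theta$. Let $p_s$ be the probability that the entries in a uniformly random set of $s$ positions have negative sum. Then*
$$\sum_{s=1}^N\frac{p_s}s\ge\pi-\frac{\max(\bar t,0)}\theta.$$

*Proof.* Place the numbers on a cycle in uniformly random order. Call a position *safe* if all $N$ partial sums starting there are nonnegative.

Suppose that $g\ge1$ positions hold a value at least $\theta$ and have a safe successor. Cut the cycle just before each of them. Every resulting arc has sum at least $\theta$, so $g\theta\le N\bar t$. Consequently, in every order at least $\pi N-N\max(\bar t,0)/\theta$ positions are unsafe. By symmetry, position $1$ is unsafe with probability at least $\pi-\max(\bar t,0)/\theta$.

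It remains to show that the first negative partial sum from position $1$ has length $s$ with probability at most $p_s/s$. Rotating the first $s$ entries preserves their sum and the distribution of the order. If their sum is negative, at most one of the $s$ rotations has only nonnegative proper prefixes. Indeed, the starting points of two such rotations would split the entries into two arcs, each with nonnegative sum. □

Now fix positive integers $b$ and $q$, and let $k=bq$. An *item* consists of a vector $z\in\mathbb R^k$, a set $O\subseteq[k]$ of *owners*, and a weight $\omega$. We use the following families of items, where $\mathbf 1_R$ is the indicator vector of $R$. Within each family, the total weight is divided equally.

| Family | One item for each | Vector | Owners | Total weight |
|---|---|---|---|---|
| I | $i\in[k]$ | $e_i-\frac{128}k\mathbf 1_{[k]}$ | $\{i\}$ | $1$ |
| II$_s$, for $s\in[b]$ | $s$-subset $R$ of $[k]$ | $\mathbf 1_R$ | $R$ | $1/s^2$ |
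| III$_s$, for $s\in[q]$ | pair of a $b$-subset $Q$ and an $sb$-subset $R$ of $[k]$ | $\mathbf 1_Q+\frac{16}s\mathbf 1_R$ | $Q$ | $1/(sb)$ |

The sets $Q$ and $R$ may overlap. The weight of all items together is at most $3+(1+\ln k)/b$. Every index owns the same weight, namely
$$\frac1k\Big(1+\sum_{s\le b}\frac1s+\sum_{s\le q}\frac1s\Big)\le\frac{3+\ln k}k.\tag{1}$$

**Lemma 10.** *For every $a\in\mathbb R^k$, the sum of $\omega|O|$ over the items with $\langle a,z\rangle\le0$ is at least $3/32$.*

*Proof.* Write $a(R)=\sum_{i\in R}a_i$ and $\mu=a([k])/k$. Let $i$ be a uniform index, $R_s$ a uniform $s$-subset, and $Q$ an independent uniform $b$-subset. The sum in question equals
$$\Pr[a_i\le128\mu]+\sum_{s\le b}\frac{\Pr[a(R_s)\le0]}s+\sum_{s\le q}\frac{\Pr[a(Q)+\frac{16}sa(R_{sb})\le0]}s.\tag{2}$$
Let $\theta$ be a median of the $a_i$. Choose $\theta'$ such that $\Pr[a(Q)\le\theta']\ge3/4$ and $\Pr[a(Q)\ge\theta']\ge1/4$.

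*Case 1: $\theta\le\max(0,128\mu)$.* Either the first term of (2) or the $s=1$ summand of its second term is at least $1/2$.

*Case 2: $\theta>\max(0,128\mu)$ and $\theta'\le b\theta/8$.* Let $\pi(Q)$ be the fraction of indices $i\in Q$ with $a_i\ge\theta$, so that $\mathbb E\,\pi(Q)\ge1/2$. Whenever $a(Q)\le\theta'$, Lemma 9 applied to $(a_i)_{i\in Q}$ gives the lower bound $\pi(Q)-1/8$. A uniform $s$-subset of the random set $Q$ is distributed as $R_s$. Hence the second term of (2) is at least
$$\mathbb E\big[(\pi(Q)-\tfrac18)\,\mathbf 1[a(Q)\le\theta']\big]\ge\tfrac12-\tfrac14-\tfrac18=\tfrac18.$$

*Case 3: $\theta>\max(0,128\mu)$ and $\theta'>b\theta/8$.* Here $\theta'>0$ and $b\mu<\theta'/16$. Partition $[k]$ uniformly at random into $b$-subsets $Q_1,\dots,Q_q$, and set $t_j=a(Q_j)+\theta'/16$. The mean of the $t_j$ is less than $\theta'/8$. The expected fraction of them that are at least $\theta'$ is at least $1/4$.

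The union of $s$ random parts is distributed as $R_{sb}$. Applying Lemma 9 with threshold $\theta'$ and averaging over the partition therefore gives
$$\sum_{s\le q}\frac{\Pr[\frac{16}sa(R_{sb})<-\theta']}s\ge\frac14-\frac18=\frac18.$$
Independently, $a(Q)\le\theta'$ with probability at least $3/4$. So the third term of (2) is at least $3/32$. □

*Proof of Theorem 8.* For $\kappa$ below any fixed constant, the theorem follows from Lemma 6. We may thus assume that $\kappa$ exceeds a sufficiently large absolute constant.

*Parameters.* Set
$$b=\min\Big\{\lfloor\Lambda\rfloor,\Big\lfloor\frac{\lambda^2}{900}\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac{\lambda^2}{900b}\Big\rfloor,\qquad Z=4+\frac\Lambda b,$$
$$q=\Big\lfloor\frac\kappa{256Zb}\Big\rfloor,\qquad k=bq,\qquad L=\Big\lfloor\frac{bk}{2^{16}}\Big\rfloor.$$
Since $Zb\le5\Lambda$ and $\kappa$ is large, we have $q\ge2^{16}$, and all these integers are positive. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we get
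$$\frac{\lambda^2}{1800}\le rb\le\frac{\lambda^2}{900},\qquad\frac\kappa{512Z}\le k\le\frac\kappa{256Z},\qquad L\ge\frac{bk}{2^{17}},\qquad Z\le6+\frac{1800\Lambda}{\lambda^2}.\tag{3}$$
Also $\ln k\le\Lambda$, so the total weight of the items is at most $Z$.

*The points.* The space is the orthogonal sum of a line spanned by $e_0$ and $r$ *blocks*. Each block is a copy of $\mathbb R^k\oplus\mathbb R^{kL}$, where the second summand has the orthonormal basis $f_{i,t}$ for $i\in[k]$, $t\in[L]$. The dimension is $1+r(k+kL)=O(\lambda^2\kappa^2)$.

For each block, independently draw a uniform *hidden index* $j\in[k]$ and independent uniform signs $\sigma_{i,t}$. Place a copy of all items in the block. Then replace the family I item with owner $i$ and vector $z$ by $L$ items with vectors
$$z+\sqrt b\,\sigma_{i,t}f_{i,t},\qquad t\in[L],$$
each with owner $i$ and weight $1/(kL)$.

The vectors in families I, II and III now have norms at most $\sqrt{2+b}$, $\sqrt b$ and $17\sqrt b$, respectively. The *point* $x$ of an item is its vector divided by $17\sqrt b$. It lies in the unit ball.

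*The labeling.* In each block, let
$$v=e_j+\frac1k\mathbf 1_{[k]}+\frac{256}{k\sqrt b}\sum_{i,t}\sigma_{i,t}f_{i,t}.$$
Then $\|v\|^2=1+3/k+2^{16}L/(bk)\le3$. The inner product of $v$ with a family I vector owned by $i$ is
$$\mathbf 1[i=j]-\frac{128}k-\frac{127}k+\frac{256}k=\mathbf 1[i=j]+\frac1k.$$
The other vectors are nonzero and nonnegative, and are at least $1$ in the coordinates of their owners. So $v$ has positive inner product with every item vector of its block, and inner product at least $1$ with those owned by $j$.

Let $U$ be $e_0$ plus $17\sqrt b$ times the sum of the $r$ vectors $v$. Then $\|U\|^2\le1+867rb\le\lambda^2$. Label the ball by $u=U/\|U\|$. Every item point $x$ has label $+1$, and $-x$ has label $-1$. The set $G_\lambda$ contains $\pm e_0$, and it contains $\pm x$ whenever the item is owned by the hidden index of its block.

*The distributions.* Each item of weight $\omega$ contributes source mass $(1-C)\omega/(rZ)$, divided equally between $x$ and $-x$. The remaining source mass, which is at least $C$, is divided equally between $\pm e_0$.

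If an item is owned by the hidden index of its block, it also contributes $1/C$ times its source mass to the target. This contribution is $\epsilon\kappa\omega/(rZ)$, again divided equally between $x$ and $-x$. By (1) and (3), the total $\rho$ of these contributions does not depend on the random choices, and
$$\rho\le\frac{4\Lambda\epsilon\kappa}{Zk}\le2^{11}\epsilon\Lambda\le1.\tag{4}$$
Divide the remaining target mass equally between $\pm e_0$. For all values of the indices and signs, the resulting pair belongs to $\mathcal W_d(\lambda,C)$.

*The error.* Suppose that
$$m\le\frac{rZkL}{32(1-C)}\qquad\text{and}\qquad n\le\frac r{2\rho}.\tag{5}$$
Fix a block, and let $E$ be the event that no target example falls in it. For all indices and signs, $E$ has probability $(1-\rho/r)^n\ge1/2$. In particular, it is independent of the indices, the signs and the source sample. Let $V$ count the source examples that come from family I of this block. Then
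$$\mathbb E[V\mid E]=\frac{m(1-C)}{rZ}\le\frac{kL}{32}.$$

Condition on $E$, on both labeled samples, and on the learner's randomness. This fixes the output halfspace. Let $w$ be its normal vector, and let $a$ be the component of $w$ in the block's copy of $\mathbb R^k$.

The labeled source distribution does not depend on the hidden index $j$, and a source example reveals at most the sign of its own item. The target distribution outside the block depends on neither $j$ nor the block's signs. Thus, under the conditioning, $j$ and the unseen signs of the block are still uniform and independent.

Call an item *bad* if its point satisfies $\langle w,x\rangle\le0$. Whatever its offset, the halfspace then misclassifies at least one of $x$ and $-x$.

Consider the items whose original vector satisfies $\langle a,z\rangle\le0$. Those in families II and III are bad. Each unseen one in family I is bad with probability at least $1/2$, since its private coordinate adds a symmetric random variable to the inner product. The seen items of family I have total weight at most $V/(kL)$ and one owner each. By Lemma 10, the conditional expectation of $\sum_{\text{bad}}\omega|O|$ is therefore at least
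$$\frac12\Big(\frac3{32}-\frac V{kL}\Big).$$
Given only $E$, its expectation is at least $1/32$.

The index $j$ owns an item with probability $|O|/k$, independently of whether the item is bad. The learner loses at least half the target mass of every owned bad item. So the expected target error within this block is at least
$$\Pr[E]\cdot\frac12\cdot\frac{\epsilon\kappa}{rZ}\cdot\frac1k\cdot\frac1{32}\ge\frac{\epsilon\kappa}{128rZk}\ge\frac{2\epsilon}r.$$
Summing over the blocks gives expected error at least $2\epsilon$. Some fixed choice of indices and signs then also has expected error at least $2\epsilon$.

A successful learner must therefore violate (5). By (3) and (4), for an absolute constant $c'>0$, either
$$m>\frac{rZkL}{32(1-C)}\ge\frac{c'\lambda^2\kappa^2}{Z(1-C)}=\frac{c'}Z\cdot\frac{\kappa\lambda^2}{C\epsilon},$$
or
$$n>\frac r{2\rho}\ge\frac{c'\lambda^2}{b\epsilon\Lambda}\ge\frac{c'\lambda^2}{\epsilon\Lambda^2}.$$
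The bound on $Z$ in (3) completes the proof. □

Combining Theorem 8 with Proposition 4 gives the following.

**Corollary 11.** *Let $\lambda\ge30$ and $\Lambda\le\min\{\lambda^2,2^{-11}/\epsilon\}$. In the worst case over $d$, the number of source examples that a proper conservative learner needs to $\epsilon$-learn $\mathcal W_d(\lambda,C)$ is*
$$\Theta\Big(\frac{\lambda^2}{C\epsilon}+\frac{(1-C)\lambda^2}{C^2\epsilon^2}\Big),$$
*with absolute constants. A single pass of the Perceptron attains this bound.*

**Remark 1:** The dimension must grow in Theorem 8. In dimension $d$, any halfspace consistent with the sample has expected source error $\tilde O(d/m)$, and hence expected target error $\tilde O(d/(Cm))$.

**Remark 2:** The best halfspace has error zero on both distributions. The lower bound is therefore unaffected if the learner may exceed the optimal error by a multiplicative factor, as the definition of proper DA in (Ben-David, Shalev-Shwartz, and Urner 2012) allows.

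Finally, we show that the threshold on $n$ in Theorem 8 is correct up to logarithmic factors. We use the two-step method of (Ben-David, Shalev-Shwartz, and Urner 2012), in which an improper predictor labels the target sample.

**Theorem 12.** *For $\lambda\ge1$ and $\epsilon\in(0,1)$, some proper learner $\epsilon$-learns $\mathcal W_d(\lambda,C)$ in every dimension from $O\big(\frac{\lambda^2}{C\epsilon}\ln\frac2{C\epsilon}\big)$ source examples and $O\big(\frac{\lambda^2}\epsilon\ln\frac2\epsilon\big)$ unlabeled target examples.*

*Proof.* Use Theorem 7(a) to obtain a predictor $g$ with expected target error at most $\epsilon/6$. Divide the target sample into two halves of size $N$.

Let $\mathcal H$ consist of the homogeneous halfspaces whose normals are signed sums of at most $K=\lceil4\lambda^2\rceil$ points of the first half. Then $\ln|\mathcal H|\le K\ln(2e(1+N/K))$. On the first half with its true labels, the Perceptron makes at most $\lambda^2$ mistakes, so all its hypotheses belong to $\mathcal H$. Proposition 4 with $C=1$ gives $\mathbb E\min_{h\in\mathcal H}\mathrm{Err}_{P_T}(h)\le\lambda^2/N$.

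Let $p_h=D_T(h\ne g)$, and let $\hat p_h$ be its empirical value on the second half. Output an $\hat h\in\mathcal H$ that minimizes $\hat p_h$. Given $g$ and $\mathcal H$, every $h$ satisfies
$$\mathbb E\,e^{N(p_h/2-\hat p_h)}=e^{Np_h/2}\big(1-(1-1/e)p_h\big)^N\le1.$$
By Jensen's inequality, $\mathbb E\max_h(p_h/2-\hat p_h)\le\ln|\mathcal H|/N$. Hence $\mathbb E\,p_{\hat h}\le2\min_hp_h+2\ln|\mathcal H|/N$.

Since $|p_h-\mathrm{Err}_{P_T}(h)|\le\mathrm{Err}_{P_T}(g)$, we obtain
$$\mathbb E\,\mathrm{Err}_{P_T}(\hat h)\le\frac\epsilon2+\frac{2\lambda^2+2K\ln(2e(1+N/K))}N.$$
This is at most $\epsilon$ for a suitable $N=O(\lambda^2\ln(2/\epsilon)/\epsilon)$. □

## Conclusion and Open Questions

For noise-free halfspaces with a margin on the target, quantity compensates for quality in every dimension, at a price that depends on the required output. In the range of Theorem 8, and up to logarithms, an unrestricted conservative learner pays a factor $1/C$. A proper one pays a further factor $1+(1-C)/(C\epsilon)$. Target data removes this second factor only when there is nearly enough of it to learn the task from scratch, had it been labeled.

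Several questions remain. Theorem 8 does not cover a fixed $\epsilon$ with $C\to0$, and it leaves a factor $1+\Lambda/\lambda^2$ undetermined. We do not know whether the logarithm in Theorem 7(a) is necessary, or whether its rate can be reached in time polynomial in $\lambda$, $m$ and $d$. Since one reason for properness is fast prediction, it would also be useful to know how many halfspaces a conservative learner must combine to attain the improper rate.

## References

Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. In *COLT*.

Ben-David, S.; Shalev-Shwartz, S.; and Urner, R. 2012. Domain adaptation–can quantity compensate for quality? In *ISAIM*.

Ben-David, S., and Urner, R. 2012. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*.

Blum, A.; Hanneke, S.; Qian, J.; and Shao, H. 2021. Robust learning under clean-label attack. In *COLT*.

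Bousquet, O.; Hanneke, S.; Moran, S.; and Zhivotovskiy, N. 2020. Proper learning, Helly number, and an optimal SVM bound. In *COLT*.

Dvoretzky, A., and Motzkin, T. 1947. A problem of arrangements. *Duke Mathematical Journal* 14.

Ehrenfeucht, A.; Haussler, D.; Kearns, M.; and Valiant, L. 1989. A general lower bound on the number of examples needed for learning. *Information and Computation* 82.

Freund, Y., and Schapire, R. 1999. Large margin classification using the perceptron algorithm. *Machine Learning* 37.

Freund, Y.; Schapire, R.; Singer, Y.; and Warmuth, M. 1997. Using and combining predictors that specialize. In *STOC*.

Hanneke, S., and Kpotufe, S. 2019. On the value of target data in transfer learning. In *NeurIPS*.

Helmbold, D., and Warmuth, M. 1995. On weak learning. *Journal of Computer and System Sciences* 50.

Kpotufe, S., and Martinet, G. 2018. Marginal singularity, and the benefits of labels in covariate-shift. In *COLT*.

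Larsen, K. G.; Pabbaraju, C.; and Shetty, A. 2026. Learning with monotone adversarial corruptions. arXiv:2601.02193.

Ma, C.; Pathak, R.; and Wainwright, M. 2023. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics* 51.

Novikoff, A. 1962. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*.

Spitzer, F. 1956. A combinatorial lemma and its application to probability theory. *Transactions of the AMS* 82.

Steinhardt, J., and Liang, P. 2014. Adaptivity and optimism: An improved exponentiated gradient algorithm. In *ICML*.

Tosh, C., and Hsu, D. 2022. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *ICML*.

Tsuda, K.; Rätsch, G.; and Warmuth, M. 2005. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research* 6.
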